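# Counting and measuring nonparametric change points that cannot be localized

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent univariate observations whose distribution is piecewise constant in time and otherwise arbitrary, with changes measured in the Kolmogorov–Smirnov (KS) distance. With $T$ time points, $n$ observations at each, spacing $\delta$ and jumps of size $\kappa$, the change points cannot be localized once $\kappa\sqrt{n\delta}$ is small. We ask whether they can still be counted and measured, and we find a second phase transition. As $n\delta$ and $T/\delta$ grow, their number can be estimated with error $o(T/\delta)$ if and only if both $\kappa\sqrt{n\delta\log(T/\delta)}$ and $\kappa n\delta$ diverge. We determine the minimax rates for the number of jumps, their total size and their ordered list of sizes. The main ingredient concerns the KS distance itself. From $h$ observations on each of two unknown distributions, it can be estimated with worst-case bias of the optimal order $1/h$, whereas the usual statistic has bias of order $h^{-1/2}$.

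## 1 Introduction

Change point analysis deals with sequences whose distribution shifts abruptly at unknown times. Since the early work on quality control (Page, 1954), its main aim has been to find those times. For changes in a univariate mean there are efficient algorithms (Fryzlewicz, 2014; Frick et al., 2014), and the limits of detection and localization are well understood (Wang et al., 2020; Verzelen et al., 2023).

Nonparametric versions of the problem were studied by Carlstein (1988), Dümbgen (1991) and Zou et al. (2014), among others; see Song (2026) for a survey. Madrid Padilla, Yu, Wang and Rinaldo (2019) allow arbitrary distributions and several observations per time point, and measure jumps in the KS distance. They localize all changes when $\kappa\sqrt{n\delta}\gtrsim\sqrt{\log(nT)}$, and show that localization is impossible when $\kappa\sqrt{n\delta}\lesssim1$.

In this literature, the number and sizes of the changes are typically read off an estimated segmentation. Yet one may want to know how often a process shifts, and by how much, even when no single shift can be found. In this paper we show that these questions have answers well inside the region where localization fails, and we determine how accurate the answers can be.

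### Problem formulation

**Assumption 1 (Model).** The variables $Y_{t,i}\sim F_t$, for $t=1,\dots,T$ and $i=1,\dots,n_t$, are independent, and the $F_t$ are arbitrary distribution functions on $\mathbb R$. There are times $0=\eta_0<\dots<\eta_{K+1}=T$ such that $F_t$ is constant on each segment $(\eta_k,\eta_{k+1}]$, and
$$\kappa_k=\|F_{\eta_k+1}-F_{\eta_k}\|_\infty>0,\qquad k=1,\dots,K.$$
Each segment contains at least $m$ observations.

List the observations in time order as $X_1,\dots,X_N$, and put $B=N/m$. If $n_t=n$ and the spacing is at least $\delta$, we take $m=n\delta$, so that $B=T/\delta$.

We estimate the count $K$, the total size $V$ and the jump profile $\mathcal K$, where
$$V=\sum_{k=1}^K\kappa_k,\qquad \mathcal K(x)=\#\{k:\kappa_k>x\},\quad 0<x<1.$$
The $L^1$ distance between two profiles equals the $\ell_1$ distance between the two lists of jump sizes, sorted in decreasing order and padded with zeros.

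Let $s\in[\sqrt B,B]$ stand for the anticipated number of changes. Our rates involve
$$\Lambda=\min\{m,\ \log(es^2/B)\},\qquad \Lambda'=\min\{\Lambda,\ \log(e+s/\sqrt m)\}.$$
Both are at least one. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\boldsymbol\delta_x$ is the unit mass at $x$.

### Summary of results

- We construct a rank-based estimator of the KS distance from two samples of size $h$. For any chosen $L\in[1,h]$, it has bias $O((hL)^{-1/2})$ and mean squared error $O(e^L/h)$, uniformly over all pairs of distributions. In particular, the least worst-case bias is of order $1/h$.

- If $K\le s$ and all jumps are at least $\kappa$, with $\kappa\le c\sqrt{\Lambda/m}$, the minimax error for $K$ lies between $cs\exp(-C\kappa\sqrt{m\Lambda})$ and $Cs\exp(-c\kappa\sqrt{m\Lambda})$. Accurate counting is therefore compatible with a vanishing signal-to-noise ratio $\kappa\sqrt m$.

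- With no lower bound on the jumps, the minimax errors for $V$ and $\mathcal K$ are of order $s/\sqrt{m\Lambda}$ and $s/\sqrt{m\Lambda'}$.

Rates of a similar form are known for collections of scalar parameters, and our lower bounds adapt the arguments used there. The difficulty here is in the upper bounds. Each jump is a supremum over infinitely many thresholds, and the two samples that define it cannot be separated.

### Outline

Section 2 describes the estimators. Section 3 gives their guarantees, the lower bounds and a comparison with earlier work. The proofs are in the Appendices.

## 2 Methodology

Write $E_{F,G}$ for expectation when two independent samples of size $h$ are drawn from $F$ and $G$. The following device sums the mean of any two-sample statistic over the change points, without locating them.

**Definition 1 (Gap scan).** Let $h=\lfloor m/3\rfloor\ge1$. Let $U$ be a bounded, possibly randomized, statistic of two samples of size $h$, with $E_{F,F}U=0$ for all $F$. For $g\in\{0,h\}$ and $h\le t\le N-g-h$, put
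$$U_{t,g}=U(X_{t-h+1},\dots,X_t;\ X_{t+g+1},\dots,X_{t+g+h}).$$
Each block is randomly permuted first, and every evaluation uses fresh randomness. The gap scan is
$$\mathcal S(U)=\frac1h\Big(\sum_tU_{t,h}-\sum_tU_{t,0}\Big).$$

Terms with a change inside a block occur equally often in the two sums, so their means cancel. What remains is the exact identity $E\mathcal S(U)=\sum_kE_{F_{\eta_k},F_{\eta_k+1}}U$, proved in Lemma 5.

Summing over many changes averages out the noise of $U$, but not its bias. We therefore need an estimator of $\theta=\|F-G\|_\infty$ that accepts a large variance in return for a very small bias. Ours returns a signed measure whose expectation is concentrated near $\theta$. The absolute constants $b$ and $c_0$ below are fixed in the proofs.

**Algorithm 1 (Signed KS estimator).**

*Input:* two samples of size $h$, and $L\in[1,h]$.

1. Break ties at random and put $\ell=c_0L$. If $\ell<1$, return $M=\boldsymbol\delta_{\hat\theta}$, where $\hat\theta$ is the usual KS statistic. Otherwise take three disjoint parts of size $h_1=\lfloor h/3\rfloor$ from each sample.
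2. Let $\hat\theta$ be the KS statistic of the two first parts.
3. Let $d=b^J$ be the largest power of $b$ not exceeding $h_1$. For each $i<d$, choose by a fair coin between the $i$th observations of the two second parts. The chosen points cut the line into $d$ cells.
4. Put $\nu=h_1/8$ and $r_j=(3/2)^j(\nu\ell)^{-1/2}$. Let $j_0$ be the least positive integer with $(3/2)^{j_0}\ge\ell$. For $\sigma\in\{-1,1\}^{j_0}$, put $\theta_\sigma=\hat\theta+\sum_{j=1}^{j_0}\sigma_jr_j/3$.
5. Draw two independent Poisson$(\nu)$ numbers. Take that many observations from the respective third parts and count them in the cells. From these counts compute the unbiased estimators $W_\sigma$ of the bisection probabilities $\omega_\sigma$ defined in (4). If either Poisson number exceeds $h_1$, set all $W_\sigma=0$.

*Output:* $M=\boldsymbol\delta_{\hat\theta}+\sum_\sigma W_\sigma(\boldsymbol\delta_{\theta_\sigma}-\boldsymbol\delta_{\hat\theta})$.

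The algorithm uses the data only through their ranks. When $F=G$, the law of $M$ is therefore known, and we denote its expectation by $E_0$. For a 1-Lipschitz $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$, and for $0<x<1$, put
$$U_\phi=\int\phi\,dM-E_0\int\phi\,dM,\qquad U^x=M(x,\infty)-E_0M(x,\infty).$$

**Algorithm 2 (Measuring and counting).** If $m<3$, return zero for every target. Otherwise let $h=\lfloor m/3\rfloor$.

- *Sums.* Estimate $\sum_k\phi(\kappa_k)$ by $\mathcal S(U_\phi)$, with $L=\max(1,\Lambda/6)$. The choice $\phi(x)=x$ estimates $V$.
- *Profile.* Put $\widehat{\mathcal K}(x)=\mathcal S(U^x)$, with $L=\max(1,\Lambda'/6)$, using the same measures $M$ for all $x$.
- *Count.* Given a lower bound $\kappa$ on the jumps, put $R=\lfloor c_1\kappa\sqrt{m\Lambda}\rfloor$, with $c_1$ a small absolute constant. If $R=0$, return $\widehat K=0$. Otherwise take $R$ disjoint subsamples of size $h'=\lfloor h/R\rfloor$ from each of the two blocks. On the $i$th pair compute $Z_i=U_\phi/\kappa$, with $\phi(x)=\min(x,\kappa)$ and parameter $L'=\Lambda/(12R)$. Return
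$$\widehat K=\mathcal S\Big(1-\prod_{i=1}^R(1-Z_i)\Big).$$

## 3 Theory

### 3.1 The signed KS estimator and the gap scan

We begin with the two-sample problem.

**Theorem 1 (Signed KS estimator).** Let $h\ge1$ and $1\le L\le h$. For all $F$ and $G$, with $\theta=\|F-G\|_\infty$, the following hold.

(i) The measure $M$ has total mass one and total variation at most $3e^{L/4}$. It is supported within $C\sqrt{L/h}$ of $\hat\theta$, and $P(|\hat\theta-\theta|>y)\le4e^{-hy^2/12}$ for $y>0$.

(ii) We have
$$\int_{\mathbb R}\big|E_{F,G}M(x,\infty)-\mathbf 1\{\theta>x\}\big|\,dx\le\frac{C}{\sqrt{hL}}.$$

(iii) For every 1-Lipschitz $\phi$ with $\phi(0)=0$,
$$|E_{F,G}U_\phi-\phi(\theta)|\le\frac C{\sqrt{hL}},\qquad E_{F,G}\{U_\phi-\phi(\theta)\}^2\le\frac{Ce^L}h.$$

Moreover, with the infimum taken over all integrable statistics of the two samples,
$$\frac ch\le\inf_U\sup_{F,G}\big|E_{F,G}U-\|F-G\|_\infty\big|\le\frac Ch.\tag{1}$$

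Combining Theorem 1 with the gap scan gives our guarantees for change points.

**Theorem 2 (Counting and measuring).** Suppose that Assumption 1 holds. Let $s\in[\sqrt B,B]$ and put $\bar s=\max(K,s)$.

(a) If $0<\kappa\le\sqrt{\Lambda/m}$ and $\kappa_k\ge\kappa$ for all $k$, then
$$E|\widehat K-K|\le C\bar s\exp(-c\kappa\sqrt{m\Lambda}).$$

(b) For every 1-Lipschitz $\phi$ with $\phi(0)=0$,
$$E\Big|\mathcal S(U_\phi)-\sum_{k=1}^K\phi(\kappa_k)\Big|\le\frac{C\bar s}{\sqrt{m\Lambda}}.$$

(c) We have
$$E\int_0^1|\widehat{\mathcal K}(x)-\mathcal K(x)|\,dx\le\frac{C\bar s}{\sqrt{m\Lambda'}}.$$

Two features of this result deserve comment.

- There is no condition on the distributions or on the ratios of the $n_t$. Different changes may affect different quantiles.
- An analyst who is told the change points and sums the usual KS statistics incurs a worst-case error of order $K/\sqrt m$. When $K\asymp s$, part (b) improves on this by a factor $\sqrt\Lambda$ without that information.

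The proofs are in Appendix A. Their central step, Lemma 8, builds a function of $(F,G)$ with values in $[0,1]$ that distinguishes $\theta\le x-\epsilon$ from $\theta\ge x+\epsilon$, even when $\epsilon$ is far below the noise level. Call the logarithm of a bound on its unbiased estimator the cost of this function.

Cutting the line into $b$ pieces gives $b$ problems of the same kind, each cheaper by a factor of nearly $b$. We must decide whether at least one of them has a positive answer. This can be done by a polynomial whose monomials each involve only $O(\sqrt b)$ pieces. The costs at successive depths then decay geometrically, so the whole supremum costs a constant multiple of what a single threshold costs.

### 3.2 Phase transition and minimax optimality

In this subsection $n_t=n$, $m=n\delta$ and $B=T/\delta$. Let $\mathcal P(s,\kappa)$ be the set of laws satisfying Assumption 1 with $K\le s$ and all $\kappa_k\ge\kappa$. We assume $\sqrt B\le s\le B$ and $s\ge s_0$, for an absolute constant $s_0$. The infima below are over all estimators.

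**Lemma 3.** If $0<\kappa\le\sqrt{\Lambda/m}/320$, then
$$\inf_{\widehat K}\sup_{\mathcal P(s,\kappa)}E|\widehat K-K|\ge cs\exp(-60\kappa\sqrt{m\Lambda}).$$

**Lemma 4.** We have
$$\inf_{\widehat V}\sup_{\mathcal P(s,0)}E|\widehat V-V|\ge\frac{cs}{\sqrt{m\Lambda}},\qquad
\inf_{\widehat{\mathcal K}}\sup_{\mathcal P(s,0)}E\int_0^1|\widehat{\mathcal K}-\mathcal K|\ge\frac{cs}{\sqrt{m\Lambda'}}.$$

Thus parts (b) and (c) of Theorem 2 are optimal up to constants, and part (a) has an exponent of the optimal order.

Suppose now that $\Lambda\to\infty$. Apply Theorem 2(a) with $\min(\kappa,\sqrt{\Lambda/m})$ in place of $\kappa$. Together with Lemma 3, this shows that the minimax error for $K$ is $o(s)$ if and only if
$$\kappa\sqrt{n\delta\log(es^2/B)}\to\infty\qquad\text{and}\qquad\kappa n\delta\to\infty.\tag{2}$$

For $s=T/\delta$, the first condition places the critical signal-to-noise ratio $\kappa\sqrt{n\delta}$ at $\log^{-1/2}(T/\delta)$. The second is a floor that no length of series can overcome. For localization, by contrast, having many changes does not help. In a Bernoulli sequence with means near $1/2$, moving one change by up to $\delta$ produces a Kullback–Leibler divergence of only $O(\kappa^2n\delta)$, even if everything else is known.

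The restriction $s\ge\sqrt B$ is necessary for counting at a vanishing signal-to-noise ratio. Suppose $s\le\sqrt B$ and $\kappa^2m\to0$. The construction in Appendix C with $\pi_0=\boldsymbol\delta_0$ and $\pi_1=\boldsymbol\delta_\kappa$ has divergence at most $(s^2/B)\{(1+4\kappa^2)^m-1\}\to0$. A number of changes of order $s$ then cannot be told from none.

### 3.3 Comparisons

The guarantees of Madrid Padilla et al. (2019) recover $K$ exactly, but need a diverging signal-to-noise ratio. Verzelen et al. (2023) allow weak changes in a mean, but recover only the strong ones. Müller and Stadtmüller (1999) estimate the sum of squared jumps of a regression function without locating them, by comparing squared differences at several lags. The gap scan extends their idea to an arbitrary two-sample statistic.

The closest rates come from the estimation of nonsmooth functionals, following Lepski et al. (1999) and Cai and Low (2011).

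- For a vector of $B$ normal means with at most $s\ge\sqrt B$ nonzero entries and unit noise, Collier et al. (2020) estimate the $\ell_1$ norm with optimal error $s/\sqrt{\log(1+s^2/B)}$.
- In the same model, Jin (2008) and Carpentier and Verzelen (2019) estimate the number of nonzero means. The separation rates in the latter paper contain the scalar counterpart of the exponent in Theorem 2(a).
- For $B$ coins tossed $m$ times each, Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of the biases. The Wasserstein rate is $1/m+(m\log B)^{-1/2}$, proved for $m$ up to nearly $B^{2/9}$; see also Han et al. (2018). Proposition 4.2 of Vinayak et al. is a one-parameter counterpart of Theorem 1(iii).

In each of these problems the unknown is a scalar, observed in a known group of data, and univariate polynomial or Fourier approximation suffices. Our results allow infinite-dimensional unknowns and unknown groups, with no additional logarithmic factor. We are not aware of an earlier determination of the order in (1).

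Three tools come from complexity theory. The low-degree polynomial for a disjunction is due to Nisan and Szegedy (1994). Interleaving it with majority votes follows an idea of Høyer et al. (2003). Lemma 7 is modelled on the output distribution of amplitude estimation (Brassard et al., 2002). We prove what we need of each.

### 3.4 Choice of tuning parameters

The estimators require a lower bound $m$ on the segment sizes, and the count also requires $\kappa$. They do not require a good guess of $K$. For fixed $\gamma\in(0,1/2]$, the choice $s=B^{1/2+\gamma}$ gives $\Lambda\asymp\min(m,\log(eB))$. The exponent in Theorem 2(a) and the error in Theorem 2(b) then have the optimal order simultaneously for all $K\ge B^{1/2+\gamma}$.

The constant $b$ is very large. The algorithms establish what is statistically possible, and we neither propose them for practical use nor report simulations.

## Appendix A. Main proofs of Theorems 1 and 2

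### A.1 Notation

Let $v=(p_i,q_i)_{i\le d}\in[0,\infty)^{2d}$, and call $(p_i,q_i)$ the $i$th cell. A *sample of intensity $\nu$* consists of independent Poisson counts with means $\nu p_i$ and $\nu q_i$.

For a function $f$ of $v$, write $\|f\|_\nu\le A$ if some possibly randomized statistic of such a sample is bounded by $A$ in absolute value and has mean $f(v)$ for every $v$. The following rules hold.

- **(N1)** These bounds obey homogeneity and the triangle inequality, and persist when $\nu$ increases. Also $\|1\|_\nu\le1$.
- **(N2)** $\|fg\|_{\nu+\nu'}\le\|f\|_\nu\|g\|_{\nu'}$.
- **(N3)** If $f$ and $g$ depend on disjoint sets of cells, then $\|fg\|_\nu\le\|f\|_\nu\|g\|_\nu$.
- **(N4)** If $\Pi$ is a sample of intensity $\nu$ and $f(v)=E_vf_\Pi(v)$, then $\|f\|_{\nu+\nu'}\le\sup_z\|f_z\|_{\nu'}$.

Indeed, thinning splits a sample of intensity $\nu+\nu'$ into independent samples of intensities $\nu$ and $\nu'$. For (N2), multiply the two estimators. For (N4), let the first sample select the estimator applied to the second. For (N3), evaluate each estimator with the counts outside its own cells set to zero. This preserves the means and makes the two estimators independent.

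Let $\mathsf A_R(u)=P\{\mathrm{Bin}(R,u)>R/2\}$. By Hoeffding's inequality, $\mathsf A_R(u)\le e^{-R/8}$ for $u\le1/4$, and $\mathsf A_R(u)\ge1-e^{-R/8}$ for $u\ge3/4$. If $\|f\|_\nu\le e^\lambda$ with $\lambda\ge0$, then (N1), (N2) and the binomial theorem give
$$\|\mathsf A_R(f)\|_{R\nu},\ \|1-\mathsf A_R(f)\|_{R\nu}\le(1+2e^\lambda)^R\le3^Re^{R\lambda}.\tag{3}$$

Finally, put
$$\Gamma_y(v)=\max_{0\le l<d}\Big|y+\sum_{i\le l}(p_i-q_i)\Big|.$$
For $d=b^J$, call $v$ *$w$-regular* if, for every $0\le j\le J$, each of the $b^j$ successive blocks of $b^{J-j}$ cells satisfies $\sum(p_i+q_i)\le w(2/b)^j$.

### A.2 Proof of Theorem 1

**Step 1: reduction.** Put $H=(F+G)/2$. Break ties by attaching an independent uniform variable $\xi$ to each observation $X$ and ordering lexicographically. Almost surely, this is the order of the values $H(X-)+\xi\{H(X)-H(X-)\}$.

The two transformed distributions average to the uniform law. Their difference interpolates $F-G$ linearly across atoms, so their KS distance is still $\theta$. We may therefore assume that $(F+G)/2$ is uniform on $[0,1]$. In particular, $F-G$ is 2-Lipschitz.

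The empirical distribution function of $k$ observations satisfies $P(\|\widehat F-F\|_\infty>y)\le2e^{-2ky^2}$ (Massart, 1990). The pilot uses at least $h/6$ observations of each sample, which gives the tail bound in (i). If $\ell<1$, then $L$ is bounded by a constant, and (i) and (ii) follow. Assume from now on that $\ell\ge1$, and put $\epsilon=r_0=(\nu\ell)^{-1/2}$. Since $c_0$ will be less than one, $1/h\le C\epsilon$.

**Step 2: the grid.** Let $p_i$ and $q_i$ be the masses of the $i$th cell under $F$ and $G$, and put $\theta'=\Gamma_0(v)$. The grid consists of $0$ and $d-1$ independent uniform points. The expected distance from a maximizer of $|F-G|$ to the nearest grid point on its left is at most $1/d$. Hence
$$0\le\theta-\theta'\le1,\qquad E(\theta-\theta')\le2/d\le C/h,\qquad E(\hat\theta-\theta')^2\le C/h.$$

We claim that $v$ is 16-regular with probability at least $1-C/h$. A block of $k=b^{J-j}$ cells violates regularity only if its length exceeds $x_j=8(2/b)^j$. This is impossible if $x_j\ge1$. Otherwise it has probability $P\{\mathrm{Bin}(d-1,x_j)<k\}$.

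The binomial mean is at least $4\cdot2^jk$. By Chernoff's inequality, the probability is at most $\exp(-2^jk/2)\le\exp(-2^{J-1})$. There are at most $2b^J$ blocks, and $2b^J\exp(-2^{J-1})\le C/d$. This proves the claim.

**Step 3: an ideal bisection.** Condition on $\hat\theta$ and the grid. Let $f_{j,x}$ be the function given by Lemma 8 with $w=16$, intensity $2^{-j}\nu/(8j)$, tolerance $r_j/3$, threshold $x$ and $y=0$. Put $a^{+}_{j,x}=\mathsf A_{8j}(f_{j,x})$ and $a^{-}_{j,x}=1-a^{+}_{j,x}$.

Consider a random walk, used only in the analysis, that starts at $\Theta_{j_0}=\hat\theta$. For $j=j_0,\dots,1$, it moves to $\Theta_{j-1}=\Theta_j\pm r_j/3$ with probability $a^\pm_{j,\Theta_j}(v)$. It follows the signs $\sigma$, and so ends at $\theta_\sigma$, with probability
$$\omega_\sigma(v)=\prod_{j=1}^{j_0}a^{\sigma_j}_{j,x_j(\sigma)}(v),\qquad x_j(\sigma)=\hat\theta+\sum_{i>j}\sigma_ir_i/3.\tag{4}$$
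Note that $|\Theta_0-\Theta_j|\le r_j$ and $\ell\epsilon\le r_{j_0}\le3\ell\epsilon/2$.

Suppose that $v$ is regular and $|\Theta_j-\theta'|\le r_j$. If $|\Theta_j-\theta'|<r_j/3$, either move gives $|\Theta_{j-1}-\theta'|\le r_{j-1}$. Otherwise the move towards $\theta'$ gives this bound, and has probability at least $1-e^{-j}$. If the bound first fails at step $j$, then $|\Theta_0-\theta'|\le2r_j$. So, when $v$ is regular and $|\hat\theta-\theta'|\le r_{j_0}$, the conditional mean of $|\Theta_0-\theta'|$ is at most
$$\epsilon+2\sum_{j\ge1}e^{-j}r_j\le C\epsilon.$$

If $|\hat\theta-\theta'|>r_{j_0}$, then $|\Theta_0-\theta'|\le2(\hat\theta-\theta')^2/r_{j_0}$. This event contributes at most $C/(h\ell\epsilon)\le C\epsilon$ to the mean. Irregular grids contribute at most $(1+r_{j_0})C/h\le C\epsilon$. Together with Step 2,
$$\int_{\mathbb R}|P(\Theta_0>x)-\mathbf 1\{\theta>x\}|\,dx=E|\Theta_0-\theta|\le C\epsilon.\tag{5}$$

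**Step 4: the weights.** Since $1/(\nu r_j^2)=(4/9)^j\ell$, Lemma 8 and (3) give
$$\|a^\pm_{j,x}\|_{2^{-j}\nu}\le\exp\{Cj+Cj^2(8/9)^j\ell\}.$$
By (N2), $\|\omega_\sigma\|_\nu\le\exp\{C(j_0^2+\ell)\}$. There are $2^{j_0}$ paths, and $j_0^2\le C\ell$. Hence the $\omega_\sigma$ have unbiased estimators $W_\sigma$ with $\sum_\sigma|W_\sigma|\le e^{C_2\ell}$, where $C_2$ does not depend on $c_0$. Set $c_0=1/\{8(C_2+1)\}$. Part (i) now follows from the formula for $M$.

If the third parts were infinitely long, the counts in Algorithm 1 would form a sample of intensity $\nu$. We would then have $EM(x,\infty)=P(\Theta_0>x)$. The probability that one of the Poisson numbers exceeds $h_1=8\nu$ is at most $2e^{-6\nu}$. Setting the weights to zero on that event changes the integral in (ii) by at most
$$2e^{-6\nu}e^{C_2\ell}r_{j_0}\le3\epsilon\,e^{(C_2+1)\ell-6\nu}\le3\epsilon,$$
because $(C_2+1)\ell=L/8\le h/8\le6\nu$. With (5), this proves (ii).

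**Step 5: consequences.** As $M$ has total mass one,
$$\int\phi\,dM-\phi(\theta)=\int\phi'(x)\big[M(x,\infty)-\mathbf 1\{\theta>x\}\big]dx.$$
Apply (ii) to $(F,G)$ and to $(F,F)$ to obtain the bias bound in (iii). By (i), $|\int\phi\,dM-\phi(\theta)|\le|\hat\theta-\theta|+Ce^{L/4}\sqrt{L/h}$, which gives the second bound.

Taking $L=h$ and $\phi(x)=x$ proves the upper bound in (1). For the lower bound, let $F$ and $G$ be Bernoulli with means $1/2$ and $1/2+\xi$. Then $\theta=|\xi|$, and $E_{F,G}U$ is a polynomial in $\xi$ of degree at most $h$. By Bernstein (1914), every such polynomial is at uniform distance at least $c/h$ from $|\xi|$ on $[-1/2,1/2]$. ∎

### A.3 Proof of Theorem 2

The claims are trivial for $m<3$. Otherwise $h\ge m/6$, so the chosen values of $L$ lie in $[1,h]$. We repeatedly use
$$K\le B\le s^2e^{1-\Lambda}.\tag{6}$$

**Part (a).** Put $\rho=\kappa\sqrt{m\Lambda}$, so that $\rho\le\Lambda\le m$. If $R=0$, then $\rho<1/c_1$ and the claim is trivial. Otherwise, for $c_1\le1/12$,
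$$h'\ge\frac m{12R}\ge L'\ge\frac1{12c_1},\qquad \kappa\sqrt{h'L'}\ge\frac{\rho}{12R}\ge\frac1{12c_1}.$$
Take $c_1$ small. Theorem 1(iii) then gives $|E_{F,G}Z_i-1|\le e^{-1}$ whenever $\|F-G\|_\infty\ge\kappa$. For all $F$ and $G$, it also gives
$$E_{F,G}(1-Z_i)^2\le2+\frac{Ce^{L'}}{\kappa^2h'}\le2+CL'e^{L'}\le e^{3L'}.$$

Under $E_{F,G}$ the $Z_i$ are independent. So $U=1-\prod_i(1-Z_i)$ has mean zero when $F=G$, and mean within $e^{-R}$ of one when $\|F-G\|_\infty\ge\kappa$. Its variance is always at most $e^{3L'R}=e^{\Lambda/4}$. By Lemma 5 and (6),
$$E|\widehat K-K|\le Ke^{-R}+C\sqrt{Be^{\Lambda/4}}\le Ke^{-R}+Cse^{-3\Lambda/8}\le C\bar se^{-c\rho}.$$

**Part (b).** By Lemma 5 and Theorem 1(iii), the bias is at most $CK/\sqrt{m\Lambda}$ and the variance is at most $CBe^L/m$. By (6), the latter is at most $Cs^2e^{-5\Lambda/6}/m\le Cs^2/(m\Lambda)$.

**Part (c).** By Lemma 5 and Theorem 1(ii), the integrated absolute bias is at most $CK/\sqrt{m\Lambda'}$.

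By Theorem 1(i), the difference $M(x,\infty)-\mathbf 1\{\theta>x\}$ is bounded by $4e^{L/4}$. It vanishes unless $|x-\theta|\le|\hat\theta-\theta|+C\sqrt{L/h}$. Hence, for $r=1,2$,
$$E_{F,G}|U^x-E_{F,G}U^x|^r\le Ce^{L/2}\beta(x-\theta),\qquad \beta(y)=\exp\{-h(|y|-C\sqrt{L/h})_+^2/12\}.$$
Both $\beta$ and $\sqrt\beta$ have integral at most $C\sqrt{L/h}$. The two error terms of Lemma 5, now functions of $x$, therefore satisfy
$$\int_0^1E|\mathcal E_0|\,dx\le Ce^{L/2}\sqrt{B/m},\qquad\int_0^1E|\mathcal E_1|^r\,dx\le\frac{CKe^L}{\sqrt m}\quad(r=1,2).$$
By (6), the first quantity is at most $Cs/\sqrt{m\Lambda'}$.

If $s<\sqrt m$, then $\Lambda'<2$ and $L=1$, so the bound with $r=1$ suffices. If $s\ge\sqrt m$, then $s/\sqrt m\ge e^{\Lambda'}/4$. The bound with $r=2$ and the Cauchy–Schwarz inequality give
$$\int_0^1E|\mathcal E_1|\,dx\le Ce^{L/2}\frac{\bar s}{\sqrt m}\Big(\frac{\sqrt m}s\Big)^{1/2}\le\frac{C\bar s}{\sqrt{m\Lambda'}}.\qquad∎$$

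## Appendix B. Auxiliary lemmas and proofs

**Lemma 5.** Under Assumption 1, let $U$ be as in Definition 1 and put $\psi(F,G)=E_{F,G}U$. Then
$$\mathcal S(U)=\sum_{k=1}^K\psi(F_{\eta_k},F_{\eta_k+1})+\mathcal E_0+\mathcal E_1,$$
where $\mathcal E_0$ and $\mathcal E_1$ have mean zero and, for $r=1,2$,
$$E\mathcal E_0^2\le CB\sup_FE_{F,F}U^2,\qquad E|\mathcal E_1|^r\le CK\int E_{F,G}|U-\psi(F,G)|^r\,d\varpi(F,G).$$
Here $\varpi$ is a probability measure on pairs of distributions that does not depend on $U$.

*Proof.* The span $(t-h,t+g+h]$ of a term has at most $m$ indices, so it straddles at most one change. Terms that straddle none have mean zero.

Suppose that the distribution changes from $F$ to $G$ just after $X_\tau$. As $m\le\tau\le N-m$, all the following terms are present, for each $g$.

- For $\tau-g\le t\le\tau$, the blocks are samples from $F$ and $G$. These $g+1$ terms have mean $\psi(F,G)$.
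- For $t=\tau+i$ with $1\le i<h$, the left block has $i$ observations from $G$ and the rest from $F$. The right block comes from $G$.
- For $t=\tau-g-i$ with $1\le i<h$, the right block has $i$ observations from $F$ and the rest from $G$. The left block comes from $F$.

The laws of the last two kinds of term do not depend on $g$. This change therefore contributes exactly $\psi(F,G)$ to $E\mathcal S(U)$.

Let $\mathcal E_0$ and $\mathcal E_1$ be the centred contributions of the terms that straddle no change and one change. For fixed $g$, terms with $|t-t'|\ge3h$ are independent. The variance of a sum of such terms is thus at most $6h$ times the sum of their variances. Since $N/h\le6B$, this gives the bound on $\mathcal E_0$.

For $\mathcal E_1$, let $e_i$ be the $r$th absolute central moment of a term of the second kind, and put $F_\alpha=(1-\alpha)F+\alpha G$. A sample from $F_\alpha$ is a randomly permuted block with $\mathrm{Bin}(h,\alpha)$ observations from $G$. Also $E|Z-EZ|^r\le2^rE|Z-z|^r$ for any variable $Z$ and constant $z$. Hence
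$$\sum_i\binom hi\alpha^i(1-\alpha)^{h-i}e_i\le2^rE_{F_\alpha,G}|U-\psi(F_\alpha,G)|^r.$$
Integrating over $\alpha\in[0,1]$ turns the left side into $(h+1)^{-1}\sum_ie_i$. The third kind is handled in the same way.

Let $\varpi$ choose a change uniformly, and then one of $(F,G)$, $(F_\alpha,G)$ and $(F,F_\alpha)$ with equal probabilities, with $\alpha$ uniform. The $r$th absolute central moments of all straddling terms sum to at most $ChK$ times the integral in the statement. The triangle inequality gives the claim for $r=1$, and the variance bound above gives it for $r=2$. ∎

In the next two lemmas, $\mu$ is the sum of a fixed set of coordinates of $v$.

**Lemma 6.** For all real $t$, $\|\cos(t\sqrt\mu)\|_\nu\le e^{t^2/(4\nu)}$.

*Proof.* For an integer $k\ge0$, define the rescaled Hermite polynomial
$$u_k(z)=\sum_{j=0}^k\frac{(-1)^jz^{2j}}{(2j)!}\,\frac{k!}{(k-j)!}.$$
If $\Pi$ is Poisson with mean $\nu\mu$, its factorial moments give $Eu_\Pi(t/\sqrt\nu)=\cos(t\sqrt\mu)$.

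We have $u_0=1$. For $k\ge1$, comparing coefficients gives $u_k''-(z/2)u_k'+ku_k=0$. Thus $\mathcal H=u_k^2+(u_k')^2/k$ satisfies $\mathcal H(0)=1$ and $\mathcal H'=z(u_k')^2/k\le z\mathcal H$ for $z\ge0$. Since $u_k$ is even, $|u_k(z)|\le e^{z^2/4}$ for all $k$ and $z$. ∎

**Lemma 7.** Let $w,\nu,\epsilon>0$ and $0<\beta<1$, and put $\lambda=w/(\nu\epsilon^2)$. There are probability distributions $\gamma_\mu$, $\mu\ge0$, on a fixed countable subset of $[0,\infty)$, with the following properties.

(a) If $\mu\le w$, then $\gamma_\mu\{z:|z-\mu|>\epsilon\}\le\beta$.

(b) For every $\nu'>0$ and every family $(f_z)$ of functions of $v$,
$$\Big\|\sum_z\gamma_\mu(z)f_z\Big\|_{\nu+\nu'}\le e^{C_\beta(1+\lambda)}\sup_z\|f_z\|_{\nu'},$$
where $C_\beta$ depends only on $\beta$.

*Proof.* If $\epsilon\ge w$, take $\gamma_\mu=\boldsymbol\delta_0$. Otherwise put $A=\lceil2/\beta\rceil$ and $\Delta=\epsilon/(3A\sqrt w)$. The Fejér kernel
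$$\mathsf k(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2=\int_{-1}^1(1-|u|)\cos(2\pi ux)\,du$$
satisfies $\sum_{j\in\mathbb Z}\mathsf k(x-j)=1$. Put $x=\sqrt\mu/\Delta$, and let $\mathsf J$ be the absolute value of a random integer with probabilities $\mathsf k(x-j)$. Then
$$P(|\mathsf J-x|>A)\le\frac2{\pi^2}\sum_{i\ge A}i^{-2}\le\frac1A.$$
Write $g_j=P(\mathsf J=j)$. We have $g_0=\mathsf k(x)$ and, for $j\ge1$,
$$g_j=2\int_{-1}^1(1-|u|)\cos(2\pi uj)\cos(2\pi ux)\,du.$$
By Lemma 6, $\|g_j\|_{\nu/2}\le2\exp(18\pi^2A^2\lambda)$ for all $j\ge0$.

Let $\Pi$ be Poisson with mean $\nu\mu/2$, independent of $\mathsf J$, and put $\hat x=\sqrt{2\Pi/\nu}$. For $\mu>0$, we have $E(\hat x-\sqrt\mu)^2\le E(\hat x^2-\mu)^2/\mu=2/\nu$. So $|\hat x-\sqrt\mu|\le\sqrt{2A/\nu}$ with probability at least $1-1/A$, and this is also true for $\mu=0$. Define
$$\mathcal J=\{j\ge0:|\Delta j-\hat x|\le A\Delta+\sqrt{2A/\nu}\}.$$
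Let $Z=(\Delta\mathsf J)^2$ if $\mathsf J\in\mathcal J$, and $Z=0$ otherwise. Let $\gamma_\mu$ be the law of $Z$.

With probability at least $1-\beta$, both $\mathsf J\in\mathcal J$ and $|\Delta\mathsf J-\sqrt\mu|\le A\Delta\le\sqrt w$. If $\mu\le w$, then on this event $|Z-\mu|\le3\sqrt w\,A\Delta=\epsilon$. This proves (a).

For (b), note that $|\mathcal J|\le1+2A+6A\sqrt{2A\lambda}$ and
$$E(f_Z\mid\Pi)=f_0+\sum_{j\in\mathcal J}g_j\,(f_{(\Delta j)^2}-f_0).$$
Bound the right side at intensity $\nu/2+\nu'$ by (N1) and (N2), and then apply (N4). ∎

**Lemma 8.** There are absolute constants $b$ and $C_1$ with the following property. Let $d=b^J$ with $J\ge0$, let $w,\nu,\epsilon>0$, and let $x,y\in\mathbb R$. There is a function $f:[0,\infty)^{2d}\to[0,1]$ with
$$\|f\|_\nu\le\exp\{C_1w/(\nu\epsilon^2)\}$$
such that, for every $w$-regular $v$,
$$f(v)\le\tfrac14\ \text{ if }\Gamma_y(v)\le x-\epsilon,\qquad f(v)\ge\tfrac34\ \text{ if }\Gamma_y(v)\ge x+\epsilon.$$

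*Proof.* Fix a perfect square $b$ so large that $R=\lceil8\log(20b)\rceil$ satisfies $128R^2\le\sqrt b$. Below, $C_b$ denotes constants that depend on $b$ but not on $C_1$.

**Step 1: a polynomial for the disjunction.** Let $\mathsf T$ be the Chebyshev polynomial of degree $2\sqrt b$. It is convex on $[1,\infty)$ and $\mathsf T'(1)=4b$, so $\mathsf T(1+1/b)\ge5$. Let $Q$ be the multilinear polynomial that agrees on $\{0,1\}^b$ with
$$1-\left\{\frac{\mathsf T\big(1+(1-\sum_iu_i)/b\big)}{\mathsf T(1+1/b)}\right\}^2.$$
It has degree at most $4\sqrt b$. It vanishes at the origin and lies in $[0.96,1]$ at every other vertex. For $u\in[0,1]^b$, the value $Q(u)$ is the mean of $Q$ at independent Bernoulli$(u_i)$ variables. Hence
$$0.96\max_iu_i\le Q(u)\le\min\Big(1,\sum_iu_i\Big).\tag{7}$$

**Step 2: easy cases.** Put $\lambda=w/(\nu\epsilon^2)$. We argue by induction on $J$, simultaneously for all other parameters. If $J=0$, take the constant $f=\mathbf 1\{|y|\ge x\}$.

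If $\lambda\le1/4$, let $\hat v$ be the vector of counts divided by $\nu$, and take $f(v)=P_v\{\Gamma_y(\hat v)\ge x\}$. Then $\|f\|_\nu\le1$. For regular $v$, Kolmogorov's maximal inequality gives $P_v\{|\Gamma_y(\hat v)-\Gamma_y(v)|\ge\epsilon\}\le\lambda\le1/4$, as required.

**Step 3: the recursion.** Let $J\ge1$ and $\lambda>1/4$. Split $v$ into $b$ successive blocks $v^{(1)},\dots,v^{(b)}$ of equal length. They are $(2w/b)$-regular if $v$ is $w$-regular. Let $S_i$ be the sum of $p_l-q_l$ over the first $i-1$ blocks. Then
$$\Gamma_y(v)=\max_i\Gamma_{y+S_i}(v^{(i)}).\tag{8}$$

Apply Lemma 7 to the $p$-mass and the $q$-mass of each block, with intensity $\nu/(4b)$, tolerance $\epsilon/(4b)$ and $\beta=1/(40b)$. Let $\gamma_v$ be the product of the $2b$ resulting distributions. For a vector $z$ of $2b$ masses, let $S_i(z)$ be the corresponding value of $S_i$. If $v$ is regular, then
$$\gamma_v\{z:\max_i|S_i(z)-S_i|\le\epsilon/2\}\ge0.95.\tag{9}$$
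Applying Lemma 7(b) $2b$ times gives, for every family $(f_z)$,
$$\Big\|\sum_z\gamma_v(z)f_z\Big\|_\nu\le e^{C_b(1+\lambda)}\sup_z\|f_z\|_{\nu/2}.\tag{10}$$

Let $f_{i,z}$ be the function of $v^{(i)}$ given by the induction hypothesis with regularity $2w/b$, intensity $\nu/(2R)$, tolerance $\epsilon/2$, threshold $x$ and offset $y+S_i(z)$. Put $a_{i,z}=\mathsf A_R(f_{i,z})$ and
$$f(v)=\sum_z\gamma_v(z)\,Q(a_{1,z},\dots,a_{b,z})\in[0,1].$$

Let $v$ be regular and let $z$ lie in the set in (9). Recall (8), and note that $\Gamma_y$ is 1-Lipschitz in $y$. If $\Gamma_y(v)\le x-\epsilon$, every $a_{i,z}$ is at most $e^{-R/8}\le1/(20b)$. Then (7) and (9) give $f(v)\le0.1$. If $\Gamma_y(v)\ge x+\epsilon$, some $a_{i,z}$ is at least $0.95$. Then $f(v)\ge0.96\cdot0.95^2>3/4$.

**Step 4: the cost.** The induction hypothesis gives $\|f_{i,z}\|_{\nu/(2R)}\le\exp(16C_1R\lambda/b)$. By (3),
$$\|a_{i,z}\|_{\nu/2}\le3^R\exp(16C_1R^2\lambda/b).$$
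Each monomial of $Q$ is a product of at most $4\sqrt b$ of these functions, and they depend on disjoint sets of cells. By (N1), (N3) and (10),
$$\log\|f\|_\nu\le C_b(1+\lambda)+\frac{64R^2}{\sqrt b}\,C_1\lambda\le5C_b\lambda+\frac{C_1\lambda}2.$$
Taking $C_1=10C_b$ closes the induction. ∎

## Appendix C. Proofs of Section 3.2

We use the moment-matching method of Lepski et al. (1999), with sparse priors as in Collier et al. (2020).

**Lemma 9.** Let $1\le D\le m$ be an integer, $a=\sqrt{D/m}/20$ and $p\in[1/2,3/4]$. Let $\pi_0$ and $\pi_1$ be probability measures on $[-a,a]$ with the same first $D$ moments. Let $P_i$ be the law of $m$ conditionally independent Bernoulli$(p+\xi)$ variables with $\xi\sim\pi_i$, and let $P_*$ be the law for $\xi=0$. Then
$$\int\frac{(dP_0-dP_1)^2}{dP_*}\le9^{-D},$$
and the left side is zero if $D=m$.

*Proof.* Given $\xi$, the likelihood ratio with respect to $P_*$ is $\prod_{l\le m}\{1+\xi e_l/\sqrt{p(1-p)}\}$, where the $e_l$ are the standardized observations. Products of distinct $e_l$ are orthonormal under $P_*$. The integral therefore equals
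$$\sum_{j=D+1}^m\binom mj\frac{\{\int\xi^jd(\pi_0-\pi_1)\}^2}{\{p(1-p)\}^j}\le4\sum_{j>D}\Big(\frac{16ema^2}{3j}\Big)^j\le4\sum_{j>D}27^{-j}\le9^{-D}.\qquad∎$$

**A two-prior bound.** Suppose that two priors give laws of the data within total variation distance $1/4$, and give a target $S$ means that differ by $\Delta$. Suppose that, under each prior, with probability at least $7/8$ the parameter lies in the class considered and $S$ is within $\Delta/4$ of its mean. Under the equal mixture of the priors, every estimator then satisfies
$$E\big[|\widehat S-S|\,\mathbf 1\{\text{the parameter is in the class}\}\big]\ge\Delta/16.\tag{11}$$
Indeed, the test that picks the mean nearer to $\widehat S$ errs with probability at least $3/8$. With probability at least $1/4$ it errs on the good event just described, and there $|\widehat S-S|\ge\Delta/4$.

**The sequences.** Put $I=\lfloor(B-1)/2\rfloor\in[B/4,B/2]$. On the time interval $((2j-1)\delta,2j\delta]$, for $j\le I$, let the observations be Bernoulli$(1/2+\xi_j)$. Elsewhere let them be Bernoulli$(1/2)$. Each nonzero $\xi_j$ creates two changes of size $|\xi_j|$.

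Take $D=\lceil\Lambda\rceil\le\min\{m,2\log(es)\}$ and $u=s/(16B)$. Given $\pi_0$ and $\pi_1$ as in Lemma 9, let the $\xi_j$ be independent with law $(1-u)\boldsymbol\delta_0+u\pi_i$ under the $i$th prior. Then $s/64\le Iu\le s/32$, so Markov's inequality gives $P(K>s)\le1/16$.

On one interval, the chi-squared divergence between the two mixtures is at most $2u^29^{-D}$, and is zero if $D=m$. If $D<m$, then $D\ge\log(es^2/B)$. In either case, the Kullback–Leibler divergence between the two laws of the data is at most $1/256$. By Pinsker's inequality, their total variation distance is below $1/4$.

*Proof of Lemma 3.* The hypothesis gives $\kappa\le a/16$. Put $\mathcal X=\{\xi:\kappa\le|\xi|\le a\}$ and $A=e^{2D\kappa/a}$.

Let $P$ be a polynomial of degree at most $D$ with $|P|\le1$ on $\mathcal X$. Its even part is a polynomial in $\xi^2$ of degree at most $D/2$, bounded by one on $[\kappa^2,a^2]$. By Chebyshev's extremal property, a polynomial of degree $k$ bounded by one on $[-1,1]$ has modulus at most $(|y|+\sqrt{y^2-1})^k$ at any real $y$ outside that interval. After rescaling, this gives
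$$|P(0)|\le\Big(\frac{a+\kappa}{a-\kappa}\Big)^{D/2}\le A.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta=\zeta_+-\zeta_-$ on $\mathcal X$, of total variation at most $A$, such that $\int P\,d\zeta=P(0)$ for all $P$ of degree at most $D$. Put
$$\pi_1=\frac{\zeta_+}{\zeta_+(\mathcal X)},\qquad\pi_0=\frac{\boldsymbol\delta_0+\zeta_-}{\zeta_+(\mathcal X)}.$$
These are probability measures with the same first $D$ moments. They produce only jumps of size at least $\kappa$, and $\pi_0\{0\}-\pi_1\{0\}\ge1/A$.

The two prior means of $K$ thus differ by $\Delta\ge2Iu/A\ge s/(32A)$, and its prior variances are at most $s$. Since $A\le e^{D/8}\le(es)^{1/4}$, the probability that $K$ is farther than $\Delta/4$ from its mean is at most $C/\sqrt s$. This is below $1/16$ for $s\ge s_0$. Now apply (11), noting that $\log A=40\kappa\sqrt{mD}\le60\kappa\sqrt{m\Lambda}$. ∎

*Proof of Lemma 4.* Bernstein's theorem has the following dual form (Cai and Low, 2011, Lemma 1). For every $D\ge1$, there are probability measures $\pi_0$ and $\pi_1$ on $[-a,a]$, with the same first $D$ moments, such that
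$$\int|\xi|\,d(\pi_1-\pi_0)\ge c_*a/D,\tag{12}$$
where $c_*>0$ is absolute.

**Step 1: the total size.** With these measures, the two prior means of $V=2\sum_j|\xi_j|$ differ by $\Delta\ge csa/D\ge cs/\sqrt{m\Lambda}$. Its prior variances are at most $sa^2$. The probability of a deviation larger than $\Delta/4$ is at most $CD^2/s$, which is below $1/16$ for $s\ge s_0$. The first claim follows from (11).

**Step 2: the profile.** Since $V=\int_0^1\mathcal K$, Step 1 also gives the lower bound $cs/\sqrt{m\Lambda}$ for the profile. Redefine $D=\lceil C_3\Lambda'\rceil$, with $C_3$ large, and keep $a=\sqrt{D/m}/20$. If $\Lambda'=\Lambda$ or $D>m$, then $\Lambda'\asymp\Lambda$ and we are done. So assume that $\Lambda'=\log(e+s/\sqrt m)$ and $D\le m$. Put
$$H_0=\Big\lfloor\frac1{8a}\Big\rfloor\ge\max(2,\sqrt{m/D}),\qquad r=\Big\lceil\frac{128D^2}{c_*^2}+\frac s{4H_0}\Big\rceil,\qquad H=\Big\lfloor\frac s{4r}\Big\rfloor.$$
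Then $r\le CD^2e^{\Lambda'}\le3^D/2$ if $C_3$ is large enough. For $s\ge s_0$ we also have $r\le s/4$. Hence $1\le H\le H_0$ and $s/8\le rH\le s/4\le I$.

Form $H$ groups of $r$ time intervals each, and set the remaining $\xi_j$ to zero. Draw an independent fair bit $i_l$ for each group $l$. Within that group, put $\xi_j=z_l+\xi_j'$, where $z_l=(2l-1)a\le1/4$ and the $\xi'_j$ are independent with the law $\pi_{i_l}$ from (12). Every resulting sequence lies in $\mathcal P(s,0)$.

Put $\phi_l(x)=(a-|x-z_l|)_+$ and
$$S_l=\int_0^1\phi_l'\,\mathcal K=\sum_k\phi_l(\kappa_k)=2\sum_{j\text{ in group }l}(a-|\xi'_j|).$$
The derivatives $\phi_l'$ are bounded by one and have essentially disjoint supports. Thus, with $\widehat S_l=\int_0^1\phi_l'\,\widehat{\mathcal K}$,
$$\int_0^1|\widehat{\mathcal K}-\mathcal K|\ge\sum_{l=1}^H|\widehat S_l-S_l|.$$

By Lemma 9 with $p=1/2+z_l$ and the Cauchy–Schwarz inequality, the laws of the data given $i_l=0$ and $i_l=1$ are within total variation distance $r3^{-D}/2\le1/4$. The two means of $S_l$ differ by $\Delta\ge2c_*ra/D$, and its variances are at most $4ra^2$. A deviation larger than $\Delta/4$ has probability at most $16D^2/(c_*^2r)\le1/8$.

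So (11) applies to every $l$, under the same prior. Summing over $l$ gives a Bayes risk of at least $cHra/D\ge cs/\sqrt{m\Lambda'}$. ∎
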